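# Exact strong rates for random average shifted histograms

Claude

*Autonomous unpublished manuscript*

**Keywords:** Histogram, Density estimation, Ensemble methods, Law of the iterated logarithm, Relative entropy

**Abstract.** The almost sure behavior at a point of the *Random Average Shifted Histogram* (*RASH*) is determined, in any dimension and for any number $M_n$ of histograms. Strong consistency is shown to be equivalent to a series condition on the bin width, whatever the shifts. The strong rate of convergence is obtained with its exact constant. For independent shifts it is given, under mild conditions, by a maximum over a relative entropy ball of radius $(\log n)/M_n$. A transition occurs when $M_n$ is of order $\log n$, and it is computed in closed form in dimension one. In that dimension the known rate $n^{-\beta}$, $\beta<1/4$, is improved to $(\log\log n/n)^{1/3}$, and the number of histograms needed to reach $(\log\log n/n)^{2/5}$ is identified.

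## 1. Introduction

Ensemble methods such as Bagging (Breiman, 1996) and Random Forests (Breiman, 2001) average randomized copies of a simple estimator. Only finitely many copies can be computed, so the error comes both from the sample and from the randomization. Most of the theory describes the second source through its mean square.

For density estimation, Bourel et al. (2014) proposed *RASH*, which averages histograms built over randomly shifted grids. In dimension one, for a single shifted histogram with bin width $h_n$, they gave results on consistency and asymptotic normality when the shift is much smaller than $h_n$. They also obtained strong consistency when $nh_n^2/\log n\to\infty$, and the strong rate $n^{-\beta}$, $\beta<1/4$, for Lipschitz densities. Consistency and rates pass to an average of a fixed number of histograms, but these results cannot tell what is gained by averaging.

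We determine the strong rate of the average itself. The main result, Theorem 4, gives an explicit deterministic sequence $r_n$ such that
$$\limsup_{n\to\infty}\frac{|\widehat f_n(x)-f(x)|}{r_n}=1\quad\text{a.s.}$$
The upper bound holds for every density and every law of the shifts. Equality holds under mild conditions when the shifts are drawn anew for each sample size, and the number $M_n$ of histograms is arbitrary. In particular, an average of $o(\log n)$ such histograms has the same strong rate as one histogram, with the same constant. To our knowledge, no exact strong rate was known for a finite random ensemble of histograms. We also find necessary and sufficient conditions for consistency and for strong consistency.

Earlier work is recalled in Section 2, and the notation is set in Section 3. Section 4 contains the asymptotic results. In Section 5 the rate is evaluated for uniform shifts. The proofs are collected in the Appendix.

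## 2. Related density estimators

### 2.1. Kernel estimators

For a fixed kernel $K$ on $\mathbb R^d$ and regularly behaved bandwidths, pointwise strong consistency is governed by the condition $nh_n^d/\log\log n\to\infty$ (Devroye and Penrod, 1984). The centered estimator obeys a law of the iterated logarithm with normalization $\|K\|_2\,(2f(x)\log\log n/(nh_n^d))^{1/2}$; see Hall (1981) and Arcones (1997). Deheuvels and Mason (1994) proved functional versions for local empirical processes, and Dony and Einmahl (2009) gave bounds at a point that are uniform in the bandwidth. Our Lemmas 1 and 2 are variants of these results, proved by similar blocking arguments.

### 2.2. Average shifted histogram

The *ASH* estimator of Scott (1985) uses equally spaced shifts. As their number grows, it approaches the kernel estimator with kernel $\prod_j(1-|t_j|)_+$, whose squared $L^2$ norm is $(2/3)^d$.

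### 2.3. Randomized ensembles

The closest work after Bourel et al. (2014) is Hang (2019), where the grids are also rotated and stretched. For $f\in C^{1,\alpha}$ and $n^{2\alpha/(2+2\alpha+d)}$ histograms, the error is bounded there by a multiple of $(\log n/n)^{(1+\alpha)/(2+2\alpha+d)}$. That bound is in supremum norm, in mean square over the random grids. Our results are pointwise, exact, and almost sure in both the data and the grids.

In regression, Arlot and Genuer (2014) analyzed the mean square bias of randomly shifted grids. Cattaneo et al. (2023) obtained normal limits and mean square rates for Mondrian forests, and Bettinger et al. (2026) studied pointwise convergence for purely random partitions. Bladt and Lemvig (2026) proved strong consistency of the density estimate attached to an honest tree, under a condition which for our cells reads $\sum_n\exp(-cnh_n^d)<\infty$ for all $c>0$.

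## 3. The random average shifted histogram and its offsets

Let $X_1,X_2,\dots$ be i.i.d. with density $f$ on $\mathbb R^d$. We fix a Lebesgue point $x$, that is,
$$\int_{[-1,1]^d}|f(x+ht)-f(x)|\,dt\to0\quad\text{as }h\to0 .$$
Almost every point, and every continuity point, has this property. The sequences $h_n\to0$ and $M_n\ge1$ are deterministic. We write
$$v_n=nh_n^d,\qquad L_n=\log\log n,\qquad Q=[0,1)^d,$$
and $\lambda$ is the uniform law on $Q$.

For $m=1,\dots,M_n$, let $\widehat f_n^{(m)}$ be the histogram of $X_1,\dots,X_n$ with cells $e_n^{(m)}+h_n(j+Q)$, $j\in\mathbb Z^d$. The *RASH* estimator is
$$\widehat f_n=\frac1{M_n}\sum_{m=1}^{M_n}\widehat f_n^{(m)} .$$
The origin of the grid is absorbed in the shifts. Unless more is said, we assume only that the array $(e_n^{(m)})$ is independent of the sequence $(X_i)$.

The *offset* $U_n^{(m)}\in Q$ is the coordinatewise fractional part of $(x-e_n^{(m)})/h_n$. The cell containing $x$ is then $x+h_n(Q-U_n^{(m)})$. Let $\mu_n$ be the empirical measure of the $M_n$ offsets. For a finite signed measure $\mu$ on $Q$ put $\mu(\psi)=\int\psi\,d\mu$ and
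$$K_\mu(t)=\int \mathbb 1_{Q-u}(t)\,\mu(du).$$
If $\mu$ is a probability, $K_\mu$ is a density on $[-1,1]^d$ bounded by $1$. Writing $\|\cdot\|$ for the norm of $L^2(\mathbb R^d)$, we then have
$$\|K_\mu\|^2=\iint\prod_{j=1}^d(1-|u_j-u_j'|)\,\mu(du)\,\mu(du')\in[2^{-d},1].\tag{1}$$

The bias of a histogram with offset $u$ is
$$b_n(u)=\int_{Q-u}\big(f(x+h_nt)-f(x)\big)\,dt .$$
This function is continuous on $[0,1]^d$, and $\|b_n\|_\infty\to0$. The error splits as
$$\widehat f_n(x)-f(x)=\mu_n(b_n)+W_n(\mu_n),\tag{2}$$
where
$$W_n(\mu)=\frac1{v_n}\sum_{i=1}^n\Big[K_\mu\Big(\frac{X_i-x}{h_n}\Big)-\mathbb EK_\mu\Big(\frac{X_i-x}{h_n}\Big)\Big]$$
for nonrandom $\mu$. All suprema over $\mu$ below are over probability measures on $Q$.

## 4. Asymptotic results

Theorems 1–4 correspond to the theorems with the same numbers in Bourel et al. (2014). The first two follow quickly from (2), and the main work lies in the last two.

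### 4.1. Consistency

**Theorem 1** (*Consistency*). *Let $f(x)>0$. Whatever the shifts and their number, $\mathbb E(\widehat f_n(x)-f(x))^2\to0$ if and only if $v_n\to\infty$. The condition is also sufficient when $f(x)=0$.*

Thus the earlier requirement $\mathbb E|e_n|=o(h_n^2)$ is not needed.

### 4.2. Asymptotic normality

**Theorem 2** (*Asymptotic normality*). *If $f(x)>0$ and $v_n\to\infty$, then, whatever the shifts and their number,*
$$\frac{\sqrt{v_n}}{\|K_{\mu_n}\|}\Big(\widehat f_n(x)-f(x)-\mu_n(b_n)\Big)\xrightarrow{D}N\big(0,f(x)\big).$$

**Remark 1.** The term $\mu_n(b_n)$ can be omitted if $v_n\|b_n\|_\infty^2\to0$. For one histogram $\|K_{\mu_n}\|=1$, so the variance $f^2(x)$ printed in Theorem 2 of Bourel et al. (2014) should read $f(x)$.

### 4.3. Rates of convergence

Let $I_k=\{n:2^k\le n<2^{k+1}\}$ and $w_k=\min_{n\in I_k}v_n$. We use the following conditions on the bin width.

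- **(H0)** $\sum_k\exp(-cw_k)<\infty$ for every $c>0$.
- **(H1)** $v_n/L_n\to\infty$.
- **(H2)** There is $\Lambda\geq 1$ such that $\Lambda^{-1}\le h_m/h_n\le\Lambda$ whenever $n\le m\le2n$.

Condition (H1) implies (H0), and the two are equivalent when $v_n$ is nondecreasing. Put
$$a_n=\sqrt{2f(x)L_n/v_n}.$$
Two lemmas control the second term of (2).

**Lemma 1.** *The following hold almost surely.*

*(a) Under (H0), $\sup_\mu|W_n(\mu)|\to0$.*

*(b) Under (H1), $\sup_\mu|W_n(\mu)|=O(\sqrt{L_n/v_n})$.*

*(c) Under (H1) and (H2), if $f(x)>0$, then $\limsup_n\sup_\mu|W_n(\mu)|/(a_n\|K_\mu\|)\le1$.*

**Lemma 2.** *Let $f(x)>0$ and $0<\varepsilon<1$. There is $c_0>0$ with the following property. Let $n_k\in I_k$, probabilities $\pi_k$ on $Q$ and signs $s_k$ be nonrandom. Suppose that $y_k\to\infty$, that $y_k\le c_0v_{n_k}$ for large $k$, and that $\sum_ke^{-y_k}=\infty$. Then almost surely, for infinitely many $k$,*
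$$s_kW_{n_k}(\pi_k)\ge(1-\varepsilon)\,\|K_{\pi_k}\|\sqrt{2f(x)y_k/v_{n_k}} .$$

They give a criterion, in the style of Prokhorov's criterion for the strong law, that requires no regularity of $h_n$.

**Theorem 3** (*Strong consistency*). *Whatever the shifts and their number, (H0) implies $\widehat f_n(x)\to f(x)$ a.s. If $f(x)>0$ and (H0) fails, this convergence has probability zero.*

To state the rate, define the seminorm
$$\Phi_n(\mu)=|\mu(b_n)|+a_n\|K_\mu\|.$$
On probabilities it is at most $D_n=\|b_n\|_\infty+a_n$. When the shifts used at sample size $n$ are i.i.d., let $\nu_n$ be the law of their offsets, and set
$$r_n=\sup\Big\{\Phi_n(\mu):\ H(\mu\,|\,\nu_n)\le\frac{\log n}{M_n}\Big\}.\tag{3}$$
Here $H(\mu|\nu)=\int\log(d\mu/d\nu)\,d\mu$ is the relative entropy, which is infinite unless $\mu\ll\nu$. For the lower bound we need either one of the following conditions.

- **(A)** $\nu_n\ge\gamma\lambda$ for some $\gamma>0$ and all large $n$, and the functions $b_n/D_n$ are equicontinuous on $[0,1]^d$.
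- **(B)** $D_n=o(r_n\sqrt{M_n})$.

**Theorem 4** (*Exact strong rate*). *Assume $f(x)>0$, (H1) and (H2). Let $M_n$ be arbitrary.*

*(i) Whatever the shifts,*
$$\limsup_n\frac{|\widehat f_n(x)-f(x)|}{\Phi_n(\mu_n)}=1\quad\text{a.s.}$$

*(ii) If for each $n$ the shifts are i.i.d., with any law, then*
$$\limsup_n\frac{|\widehat f_n(x)-f(x)|}{r_n}\le1\quad\text{a.s.}$$

*(iii) If moreover the shifts are drawn independently for the different $n$, and (A) or (B) holds, then*
$$\limsup_n\frac{|\widehat f_n(x)-f(x)|}{r_n}=1\quad\text{a.s.}$$

*Without (H2), the three upper limits are still finite, and those in (i) and (iii) are still at least $1$.*

The radius in (3) has a simple meaning. The offsets resemble a sample from $\mu$ with probability about $e^{-M_nH(\mu|\nu_n)}$. A large fluctuation of the data lasts for about $n$ sample sizes, so it meets every configuration whose probability exceeds $1/n$. The same balance underlies the law of Erdős and Rényi (1970).

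**Remark 2.** Conditions (A) and (B) cover the usual cases.

- The bound $\nu_n\ge\gamma\lambda$ holds for shifts uniform on a cube with axis-parallel sides of length at least $h_n$. It holds for $N(0,\sigma_n^2I)$ shifts if $\inf_n\sigma_n/h_n>0$, as in the simulations of Bourel et al. (2014).
- Equicontinuity holds for every $h_n$ if $f(x+y)=f(x)+P(y)+o(|y|^p)$ with $P\neq0$ a homogeneous polynomial of degree $p\ge1$. Indeed, $b_n/h_n^p$ then converges uniformly to a polynomial with leading part $P(-u)$. It also holds if $\|b_n\|_\infty=o(a_n)$, or if $f$ is Lipschitz near $x$ and $h_n=O(a_n)$.
- Since $r_n\ge2^{-d/2}a_n$, condition (B) holds for every law of the shifts when $M_n\to\infty$ and $\|b_n\|_\infty=O(a_n)$.

**Remark 3.** If $f$ is Lipschitz near $x$ and (H1) holds, Lemma 1(b) gives
$$|\widehat f_n(x)-f(x)|=O\big(h_n+\sqrt{L_n/v_n}\big)\quad\text{a.s.}$$
For $d=1$, the condition $nh_n^2/(\beta_n^2\log n)\to\infty$ in Theorem 4 of Bourel et al. (2014) can therefore be weakened to $nh_n/(\beta_n^2\log\log n)\to\infty$. The choice $h_n=(L_n/n)^{1/3}$ gives the rate $(L_n/n)^{1/3}$.

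The size of $r_n$ is described by the next proposition. Put $\tau_n=\min\{1,(\log n)/M_n\}$.

**Proposition 1.** *If $f(x)>0$ and (A) holds, then*
$$r_n\asymp a_n+|\nu_n(b_n)|+\sqrt{\tau_n}\,D_n .$$
*If also $M_n=o(\log n)$, then $r_n\sim D_n$, as for a single histogram.*

## 5. Explicit rates

In this section $f(x)>0$ and (H1) holds. Except in Remark 4, all the shifts are independent and $e_n^{(m)}$ is uniform on $h_nQ$, so that $\nu_n=\lambda$.

### 5.1. The one-dimensional case

**Corollary 1.** *Let $d=1$. Assume (H2), $\|b_n\|_\infty=o(a_n)$ and $M_n/\log n\to\kappa\in[0,\infty]$. Then*
$$\limsup_n\sqrt{\frac{nh_n}{2\log\log n}}\;|\widehat f_n(x)-f(x)|=\sqrt{V(\kappa)f(x)}\quad\text{a.s.}$$
*Here $V(0)=1$ and $V(\infty)=2/3$. For $0<\kappa<\infty$,*
$$V(\kappa)=1-\frac{\coth z}{2z}+\frac1{2\sinh^2z}\in\Big(\frac23,1\Big),$$
*where $z>0$ is any solution of*
$$\log\frac{2z}{\sinh2z}+2z\coth z-2=\frac1\kappa .\tag{4}$$

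For example, $V(1)\approx0.90$ and $V(10)\approx0.74$. The constant of the triangular kernel is reached only for $\kappa=\infty$.

### 5.2. Smooth densities in any dimension

Suppose now that $f$ is twice differentiable at $x$, with $\nabla f(x)\ne0$ and $\Delta f(x)\ne0$. Condition (A) holds by Remark 2.

**Corollary 2.** *If $M_n=o(\log n)$, then $r_n\sim a_n+\frac12|\nabla f(x)|_1h_n$. If $M_n/\log n\to\infty$, then*
$$r_n\sim\Big(\frac23\Big)^{d/2}a_n+|\nabla f(x)|_2\,h_n\sqrt{\frac{\log n}{6M_n}}+\frac{|\Delta f(x)|}{12}h_n^2 .$$

**Corollary 3.** *The best strong rate available with $M_n$ histograms is*
$$R_n=\Big(\frac{L_n}n\Big)^{\frac2{d+4}}+\Big(\frac{L_n}n\Big)^{\frac1{d+2}}\tau_n^{\frac d{2d+4}} .$$
*More precisely, $\limsup_n|\widehat f_n(x)-f(x)|/R_n$ is a.s. positive for every $h_n\to0$ satisfying (H1), and a.s. finite for*
$$h_n=\min\Big\{\Big(\frac{L_n}n\Big)^{\frac1{d+4}},\Big(\frac{L_n}{n\tau_n}\Big)^{\frac1{d+2}}\Big\}.$$
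*In particular, the rate $(L_n/n)^{2/(d+4)}$ is attained if $M_n\ge c\,(n/L_n)^{2/(d+4)}\log n$ for some $c>0$. If $M_n$ is of smaller order, no bin width satisfying (H1) attains it.*

**Remark 4.** The additional assumptions in Theorem 4(iii) cannot simply be removed.

- Suppose that $e_n^{(m)}=h_n\xi_m$, with i.i.d. $\xi_m\sim\lambda$ drawn once and for all, and that $M_n\to\infty$. Then $K_{\mu_n}(t)$ is the proportion of the $\xi_m$ in a union of at most $2^d$ boxes. By the Glivenko–Cantelli theorem, $K_{\mu_n}\to K_\lambda$ uniformly. Theorem 4(i) then gives Corollary 1 with $2/3$ in place of $V(\kappa)$. Reusing the shifts is thus strictly better when $\kappa<\infty$.
- Let $d=M_n=1$, let $f$ be affine and nonconstant near $x$, and let $a_n=o(h_n)$. Take $\nu_n=(1-n^{-2})\delta_{1/2}+n^{-2}\lambda$. The offset is eventually $1/2$, so the error is $O(a_n)$. But $\frac23\delta_{1/2}+\frac13U[0,\frac12]$ lies in the ball (3), so $r_n\ge ch_n$.

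## 6. Conclusion

We have found the exact condition for pointwise strong consistency of *RASH* and its exact strong rate, in every dimension. With independent shifts the number of histograms enters only through the radius $(\log n)/M_n$. For uniform shifts, averaging begins to pay at about $\log n$ histograms, and the second order rate requires about $(n/\log\log n)^{2/(d+4)}\log n$ of them. Exact rates in supremum norm and grids chosen from the data are not treated here.

## Appendix

The letters $c,C$ denote positive constants that may change from line to line. Since $x$ is a Lebesgue point, as $h\to0$,
$$\mathbb EK^2\Big(\frac{X_1-x}h\Big)\ \text{ and }\ \operatorname{Var}K\Big(\frac{X_1-x}h\Big)\ \text{ both equal }\ h^d\big(f(x)\|K\|^2+o(1)\big),\tag{5}$$
uniformly over measurable $K$ with $|K|\le1$ that vanish outside a fixed cube. Write $S_n(g)=\sum_{i\le n}(g(X_i)-\mathbb Eg(X_i))$. A *box* is a product of intervals $[a,b)$, possibly empty. We use two known inequalities.

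*Talagrand's inequality* (see Einmahl and Mason, 2005, Section 2). Let $\mathcal G$ be a pointwise measurable class with $|g|\le1$ and $\operatorname{Var}g(X_1)\le\sigma^2$. Let $\mathcal R=\mathbb E\sup_g|\sum_{i\le N}\epsilon_ig(X_i)|$, with independent random signs $\epsilon_i$. There are universal constants $A_1,A_2$ such that, for $t>0$,
$$\mathbb P\Big(\max_{n\le N}\sup_g|S_n(g)|\ge A_1(\mathcal R+t)\Big)\le2e^{-A_2t^2/(N\sigma^2)}+2e^{-A_2t}.$$
Suppose that each $g$ is $\mathbb 1_B-\mathbb 1_{B'}$ for boxes $B,B'$ in an open cube $\Gamma$. The uniform entropy bound for VC classes gives $\mathcal R\le C\sqrt{N\mathbb P(X_1\in\Gamma)}$ (van der Vaart and Wellner, 1996, Theorem 2.6.7 and the proof of Theorem 2.14.1). Hence, with probability at least $1-4e^{-y}$,
$$\max_{n\le N}\sup_g|S_n(g)|\le C\Big(\sqrt{N\mathbb P(X_1\in\Gamma)}+\sigma\sqrt{Ny}+y\Big),\tag{6}$$
where $C$ depends only on $d$. The classes used below are pointwise measurable, by approximating the corners from below by rationals.

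*Kolmogorov's lower bound* (Ledoux and Talagrand, 1991, Lemma 8.1). Let $Y$ be a sum of independent centered variables bounded by $1$, with $\operatorname{Var}Y=s^2$. For each $\eta>0$ there are constants $A_\eta,c_\eta>0$ such that
$$\mathbb P(Y>t)\ge\exp\big(-(1+\eta)t^2/(2s^2)\big)\quad\text{if }A_\eta s\le t\le c_\eta s^2.\tag{7}$$

**Proof of Theorem 1.** Conditioning on the shifts, (2) and (5) bound the mean squared error by $\|b_n\|_\infty^2+C/v_n$.

Conversely, let $\Omega_n$ be the event that none of $X_1,\dots,X_n$ lies in $x+[-h_n,h_n]^d$. On this event $\widehat f_n(x)=0$. Along a subsequence where $v_n$ is bounded, $\mathbb P(\Omega_n)\ge(1-Ch_n^d)^n\ge c$ for large $n$. The mean squared error is then at least $cf(x)^2$. □

**Proof of Theorem 2.** Given the shifts, $v_nW_n(\mu_n)$ is a sum of i.i.d. centered variables bounded by $1$. By (1) and (5), its variance is $v_nf(x)\|K_{\mu_n}\|^2(1+o(1))\ge cv_n$, uniformly in the shifts. By the Berry–Esseen theorem, its standardized conditional distribution function is within $Cv_n^{-1/2}$ of the standard normal one. It remains to integrate over the shifts. □

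**Proof of Lemma 1.** For $j\ge0$ put $z_{k,j}=2^{k-jd}$ and
$$T_{k,j}=\max_{n\le2^{k+1}}\sup_B|S_n(\mathbb 1_B)|,$$
where $B$ runs over the boxes in $x+(-2^{-j},2^{-j})^d$. This cube has probability at most $C2^{-jd}$. By (6), with probability at least $1-4e^{-y}$,
$$T_{k,j}\le C\Big(\sqrt{z_{k,j}(1+y)}+y\Big).\tag{8}$$
For large $n\in I_k$, choose $j$ with $2^{-j-1}\le h_n<2^{-j}$. Then $2^{-d}z_{k,j}\le v_n\le2z_{k,j}$. Since $K_\mu$ is a mixture of indicators of boxes, $\sup_\mu|W_n(\mu)|\le T_{k,j}/v_n$.

(a) By (H0), $w_k\to\infty$. Apply (8) with $y=\delta z_{k,j}$ to all $j$ such that $z_{k,j}\ge w_k/2$. For large $k$ the failure probabilities add up to at most
$$4\sum_{i\ge0}e^{-\delta2^iw_k/2}\le8e^{-\delta w_k/2},$$
which is summable in $k$. By the Borel–Cantelli lemma, $\limsup_n\sup_\mu|W_n(\mu)|\le C(\sqrt\delta+\delta)$ a.s. Let $\delta\to0$.

(b) Eventually $v_n\ge2$, so only $j\le k$ occurs. Take $y=3\log k$ in (8). The failure probabilities are summable over these pairs $(k,j)$. Thus a.s. $\sup_\mu|W_n(\mu)|\le C(\sqrt{L_n/v_n}+L_n/v_n)$ for large $n$, and (H1) gives the claim.

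(c) Fix $0<\delta<1$. The constants $C$ below do not depend on $\delta$. Put $N_k=\lfloor(1+\delta)^k\rfloor$ and $\ell_k=h_{N_k}$, and define the seminorm
$$Z_k(K)=\frac{\max_{n\le N_k}\big|S_n\big(K((\cdot-x)/\ell_k)\big)\big|}{\sqrt{2f(x)v_{N_k}\log k}} .$$
By (H1), $v_{N_k}/\log k\to\infty$.

Let $\mathcal K$ be the set of mixtures of indicators of the cubes $s(Q-u)$, with $s\in[\Lambda^{-1},\Lambda]$ and $u\in Q$. For fixed $K\in\mathcal K$, Bernstein's maximal inequality and (5) give
$$\mathbb P\big(Z_k(K)>(1+\delta)\|K\|\big)\le2k^{-(1+\delta)^2+o(1)}.$$
Therefore
$$\limsup_kZ_k(K)\le(1+\delta)\|K\|\quad\text{a.s.}\tag{9}$$

Call two boxes close if their corresponding endpoints differ by less than $\delta$. Choose cubes $B_1,\dots,B_J$ of the above family such that every cube of the family is close to one of them. Given $K\in\mathcal K$, replace each cube of the mixture by the first $B_j$ close to it. Then replace the resulting weights by a nearest point of a fixed finite $\delta$-net of the simplex for the $\ell^1$ norm. This yields $K'$ in a finite subset of $\mathcal K$, with $\|K-K'\|\le C\sqrt\delta$ and
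$$Z_k(K-K')\le\sup_{B,B'}Z_k(\mathbb 1_B-\mathbb 1_{B'})+\delta\max_jZ_k(\mathbb 1_{B_j}).$$
The supremum is over close boxes in $(-2\Lambda,2\Lambda)^d$. By (5), for large $k$ we may apply (6) to it with $\sigma^2=C\delta\ell_k^d$, $\mathbb P(X_1\in\Gamma)\le C\ell_k^d$ and $y=2\log k$. Its upper limit is thus a.s. at most $C\sqrt\delta$. Applying (9) to the finitely many $K'$ and $\mathbb 1_{B_j}$, we get
$$\limsup_k\,\sup_{K\in\mathcal K}\big(Z_k(K)-\|K\|\big)\le C\sqrt\delta\quad\text{a.s.}\tag{10}$$

Let $N_{k-1}<n\le N_k$ with $k$ large. By (H2), $s=h_n/\ell_k\in[\Lambda^{-1},\Lambda]$. So $K=K_\mu(\cdot/s)$ belongs to $\mathcal K$, and $\|K\|=s^{d/2}\|K_\mu\|\ge(2\Lambda)^{-d/2}$. Moreover,
$$\frac{|W_n(\mu)|}{a_n\|K_\mu\|}\le\frac{Z_k(K)}{\|K\|}\sqrt{\frac{N_k\log k}{nL_n}} .$$
By (10), the upper limit in (c) is at most $(1+C\sqrt\delta)\sqrt{1+\delta}$. Let $\delta\to0$. □

**Proof of Lemma 2.** Choose $\eta\in(0,1/2)$ with $\sqrt{(1-2\eta)/(1+\eta)}-\eta\ge1-\varepsilon$, and an integer $q$ with $2^{1-q}\le\eta$. The series $\sum e^{-y_k}$ diverges along some residue class modulo $q$. We keep only the large $k$ in that class. Note that $n_{k-q}\le\eta n_k$.

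Write $s_kv_{n_k}W_{n_k}(\pi_k)=Y_k'+Y_k$, where $Y_k'$ collects the terms with $i\le n_{k-q}$. Put $\sigma_k^2=f(x)v_{n_k}\|K_{\pi_k}\|^2$. By (1) and (5), for large $k$,
$$\operatorname{Var}Y_k'\le\sigma_k^2,\qquad\operatorname{Var}Y_k\ge(1-2\eta)\sigma_k^2\ge(1-2\eta)2^{-d}f(x)v_{n_k}.$$
Consider the events
$$G_k=\Big\{Y_k>\sqrt{2y_k\operatorname{Var}Y_k/(1+\eta)}\Big\},\qquad G_k'=\big\{Y_k'\ge-\eta\sigma_k\sqrt{2y_k}\big\}.$$
On $G_k\cap G_k'$ the required inequality holds.

If $c_0$ is small enough in terms of $\eta$, $d$ and $f(x)$, then (7) applies for large $k$ and gives $p_k:=\mathbb P(G_k)\ge e^{-y_k}$. Hence $\sum p_k=\infty$. By Chebyshev's inequality $\mathbb P(G_k')\to1$, so
$$\frac{\sum_{k\le N}p_k\mathbb 1_{G_k'}}{\sum_{k\le N}p_k}\to1\quad\text{in }L^1 .$$
It follows that $\sum p_k\mathbb 1_{G_k'}=\infty$ a.s.

The event $G_k\cap G_k'$ depends only on $X_1,\dots,X_{n_k}$. Its conditional probability given $X_1,\dots,X_{n_{k-q}}$ is $p_k\mathbb 1_{G_k'}$. By Lévy's conditional Borel–Cantelli lemma, it occurs infinitely often a.s. □

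**Proof of Theorem 3.** Sufficiency follows from (2) and Lemma 1(a). Suppose now that $f(x)>0$ and (H0) fails.

If $v_n\not\to\infty$, the proof of Theorem 1 gives $\mathbb P(\Omega_n\text{ infinitely often})>0$. This event is invariant under finite permutations of the sample, so it has probability one by the Hewitt–Savage law. Hence $\widehat f_n(x)=0$ infinitely often.

If $v_n\to\infty$, take $c_0$ from Lemma 2 with $\varepsilon=1/2$. The series in (H0) diverges for some $c$, which we may decrease so that $c\le c_0$. Choose $n_k\in I_k$ with $v_{n_k}=w_k$. Conditionally on the shifts, apply Lemma 2 with $\pi_k=\mu_{n_k}$, $s_k=1$ and $y_k=cw_k$. Then $W_n(\mu_n)$ exceeds a positive constant infinitely often, while $\mu_n(b_n)\to0$. □

From now on put $t_n=(\log n)/M_n$ and $r_n(t)=\sup\{\Phi_n(\mu):H(\mu|\nu_n)\le t\}$, so that $r_n=r_n(t_n)$. We have
$$r_n(t)\le r_n(\theta t)\le(2\theta-1)\,r_n(t)\qquad(\theta\ge1).\tag{11}$$
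Indeed, if $H(\mu|\nu_n)\le\theta t$, then $\mu'=\theta^{-1}\mu+(1-\theta^{-1})\nu_n$ satisfies $H(\mu'|\nu_n)\le t$ by convexity. Since $\mu=\theta\mu'-(\theta-1)\nu_n$ and $\Phi_n$ is a seminorm, (11) follows.

**Proof of Proposition 1.** Fix $0<\varepsilon<1$. Let $E_n\subset Q$ be a cube of side $\rho$ whose closure contains a maximum point of $|b_n|$. By equicontinuity and (1), we can choose $\rho=\rho(\varepsilon)$, independent of $n$, such that every probability $\mu$ on $E_n$ satisfies
$$|\mu(b_n)|\ge\|b_n\|_\infty-\varepsilon D_n/2,\qquad\|K_\mu\|\ge(1-\rho)^{d/2}\ge1-\varepsilon/2 .$$
Thus
$$\Phi_n(\mu)\ge(1-\varepsilon)D_n\quad\text{whenever }\mu(E_n)=1.\tag{12}$$

Let $\lambda_n$ be the uniform law on $E_n$. Then $\gamma\rho^d\lambda_n\le\nu_n$, so $H(\lambda_n|\nu_n)\le\log(1/(\gamma\rho^d))$. If $t_n\to\infty$, it follows that $(1-\varepsilon)D_n\le r_n\le D_n$ eventually. This proves the second assertion.

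For the first, take $\varepsilon=1/2$, $p=\gamma\rho^d\sqrt{\tau_n}$ and $\mu=(1-p)\nu_n+p\lambda_n$. Then $|d\mu/d\nu_n-1|\le\sqrt{\tau_n}$, so
$$H(\mu|\nu_n)\le\int(d\mu/d\nu_n-1)^2\,d\nu_n\le t_n .$$
Hence $pD_n/2\le p\,\Phi_n(\lambda_n)\le\Phi_n(\mu)+\Phi_n(\nu_n)\le2r_n$. Also $r_n\ge\Phi_n(\nu_n)\ge|\nu_n(b_n)|+2^{-d/2}a_n$. These two inequalities give the lower bound.

Finally, if $H(\mu|\nu_n)\le t_n$, Pinsker's inequality gives $|\mu-\nu_n|(Q)\le2\sqrt{\tau_n}$. Therefore $\Phi_n(\mu)\le\Phi_n(\nu_n)+2\sqrt{\tau_n}D_n$, which gives the upper bound. □

**Proof of Theorem 4.** (i) By (2) and Lemma 1(c), the upper limit is at most $1$. Without (H2) it is finite, by Lemma 1(b) and (1).

For the lower bound, let $n_k\in I_k$ be any indices that are measurable functions of the shifts. Condition on the shifts and apply Lemma 2 with $\pi_k=\mu_{n_k}$, $y_k=L_{n_k}$, and $s_k$ the sign of $\mu_{n_k}(b_{n_k})$ (either sign if this is zero). This is allowed by (H1) and because $\sum1/\log n_k=\infty$. Infinitely often, the two terms of (2) then have the same sign, and their sum is at least $(1-\varepsilon)\Phi_{n_k}(\mu_{n_k})$ in absolute value. Hence, without using (H2),
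$$\limsup_k\frac{|\widehat f_{n_k}(x)-f(x)|}{\Phi_{n_k}(\mu_{n_k})}\ge1\quad\text{a.s.}\tag{13}$$

(ii) By (i), it is enough to show that $\limsup_n\Phi_n(\mu_n)/r_n\le1$ a.s. Fix $0<\varepsilon<1$.

The kernels $K_\mu$ form a totally bounded subset of $L^2$, by the finite approximation in the proof of Lemma 1(c). Take a finite net of radius $\varepsilon2^{-d/2-1}$ in this set, and normalize its elements to unit vectors $\varphi_1,\dots,\varphi_J$. By (1), $\max_j\langle K_\mu,\varphi_j\rangle\ge(1-\varepsilon)\|K_\mu\|$ for every probability $\mu$. So the $2J$ functions
$$\psi(u)=\pm b_n(u)+a_n\langle\mathbb 1_{Q-u},\varphi_j\rangle$$
satisfy
$$(1-\varepsilon)\Phi_n(\mu)\le\max_\psi\mu(\psi)\le\Phi_n(\mu).\tag{14}$$

We bound each $\mu_n(\psi)$ by an argument of Csiszár (1984). Suppose that $G=\{\mu_n(\psi)>r_n(t)\}$ has positive probability. Conditionally on $G$ the offsets are exchangeable, with joint law $P_G$ and common marginal $\mu$, say. Then $\mu(\psi)=\mathbb E(\mu_n(\psi)\,|\,G)>r_n(t)$, so $H(\mu|\nu_n)>t$ by (14). Relative entropy with respect to a product measure is superadditive, and therefore
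$$-\log\mathbb P(G)=H\big(P_G\,|\,\nu_n^{\otimes M_n}\big)\ge M_nH(\mu|\nu_n)>M_nt .$$
Take $t=(1+\varepsilon)t_n$. By (11) and (14),
$$\mathbb P\big((1-\varepsilon)\Phi_n(\mu_n)>(1+2\varepsilon)r_n\big)\le2Jn^{-1-\varepsilon}.$$
Apply the Borel–Cantelli lemma and let $\varepsilon\to0$.

(iii) Fix $0<\varepsilon<1/4$ and let $F_n=\{\Phi_n(\mu_n)\ge(1-4\varepsilon)r_n\}$. We claim that, for large $n$,
$$\mathbb P(F_n)\ge n^{-1+\varepsilon/2}.\tag{15}$$

Assume first (B). By (11), $r_n((1-\varepsilon)t_n)\ge(1-2\varepsilon)r_n$. So there is a probability $\pi_n$ with
$$H(\pi_n|\nu_n)\le(1-\varepsilon)t_n,\qquad\Phi_n(\pi_n)\ge(1-3\varepsilon)r_n .$$
Let $\mathbb P'$ be the law under which the $M_n$ offsets are i.i.d. from $\pi_n$. Bounding the variance of a mean, in $\mathbb R$ and in $L^2$, we get
$$\mathbb E'\,\Phi_n(\mu_n-\pi_n)\le D_n/\sqrt{M_n}=o(r_n).$$
Hence $\mathbb P'(F_n)\to1$. The data processing inequality for relative entropy gives
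$$\mathbb P'(F_n)\log\frac1{\mathbb P(F_n)}\le M_nH(\pi_n|\nu_n)+\log2\le(1-\varepsilon)\log n+\log2,$$
and (15) follows.

Assume now (A). Along the indices with $M_n>\sqrt{\log n}$, Proposition 1 gives
$$r_n\sqrt{M_n}/D_n\ge c\sqrt{\min(M_n,\log n)}\to\infty,$$
so the preceding argument applies. For the other indices, take the cube $E_n$ of (12). All the offsets fall in $E_n$ with probability at least $(\gamma\rho^d)^{\sqrt{\log n}}=n^{-o(1)}$. In that case $\Phi_n(\mu_n)\ge(1-\varepsilon)D_n\ge(1-\varepsilon)r_n$. This proves (15).

The events $F_n$ are independent. By (15), for large $k$ the probability that none occurs with $n\in I_k$ is at most $\exp(-2^{k\varepsilon/2-1})$, which is summable. Let $n_k$ be the first $n\in I_k$ for which $F_n$ occurs, or $2^k$ if there is none. Then $n_k$ depends only on the shifts, and a.s. $F_{n_k}$ occurs for all large $k$. By (13), the upper limit in (iii) is at least $1-4\varepsilon$. Let $\varepsilon\to0$ and use (ii). □

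**Proof of Corollary 1.** Condition (A) holds by Remark 2. By Theorem 4 we need only show that $r_n/a_n\to\sqrt{V(\kappa)}$. For $\kappa=0$ this is Proposition 1. For $\kappa=\infty$ it follows from Pinsker's inequality and $\|K_\lambda\|^2=2/3$.

Let $0<\kappa<\infty$. By (11), $r_n\sim r_n(1/\kappa)$. By (1), it remains to minimize
$$G(\mu)=1-\|K_\mu\|^2=\iint|u-u'|\,\mu(du)\mu(du')=2\int_0^1F(1-F)\,du$$
subject to $H(\mu|\lambda)\le1/\kappa$, where $F$ is the distribution function of $\mu$. Maximum entropy problems of this kind are treated by Hosking (2007). We give a direct argument.

The left side of (4) is continuous, with limits $0$ at $0$ and $\infty$ at $\infty$, so a solution $z$ exists. Put $\omega=\tanh z$ and
$$g(s)=\frac z\omega\big(1-\omega^2(2s-1)^2\big)=\alpha_0+2\alpha_1s(1-s),\qquad\alpha_0=\frac{z(1-\omega^2)}\omega,\quad\alpha_1=2z\omega .$$
Direct integration gives
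$$\int_0^1\log g=\log\frac z\omega+\log(1-\omega^2)-2+\frac{2z}\omega=\frac1\kappa .$$
Let $U\sim\mu$ have density $p$. Since $F(U)$ is uniform, Jensen's inequality yields
$$\alpha_0+\alpha_1G(\mu)=\int_0^1g(F(u))\,du\ge\mathbb E\,\frac{g(F(U))}{p(U)}\ge\exp\Big(\frac1\kappa-H(\mu|\lambda)\Big)\ge1.\tag{16}$$
For the truncated logistic law $F(u)=\frac12+\tanh(z(2u-1))/(2\omega)$ we have $p=g(F)$. Its relative entropy is therefore $1/\kappa$, and equality holds throughout (16). The minimum is thus
$$\frac{1-\alpha_0}{\alpha_1}=\frac{\coth z}{2z}-\frac1{2\sinh^2z}.$$
It is positive because the minimizer is not a point mass. It is less than $G(\lambda)=1/3$ because the last inequality in (16) is strict for $\mu=\lambda$. □

**Proof of Corollary 2.** By Taylor's formula, uniformly in $u$,
$$b_n(u)=h_n\psi(u)+h_n^2\chi(u)+o(h_n^2),$$
where
$$\psi(u)=\sum_j\partial_jf(x)\Big(\frac12-u_j\Big),\qquad\chi(u)=\frac12\int_{Q-u}t^{\top}\nabla^2f(x)\,t\,dt .$$
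Thus $\|b_n\|_\infty\sim\frac12|\nabla f(x)|_1h_n$, and the first assertion follows from Proposition 1.

The triangular kernel $K_\lambda$ has covariance matrix $I/6$, so $\lambda(\chi)=\Delta f(x)/12$. If $t_n\to0$, Pinsker's inequality shows that, uniformly over $H(\mu|\lambda)\le t_n$,
$$\Phi_n(\mu)=\Big|h_n\mu(\psi)+\frac{\Delta f(x)}{12}h_n^2\Big|+\Big(\frac23\Big)^{d/2}a_n+o(a_n+h_n^2).$$
Reflection in the center of $Q$ preserves this ball and changes the sign of $\mu(\psi)$. So it is enough to show that the supremum of $\mu(\psi)$ over the ball is equivalent to $\sigma\sqrt{2t_n}$, where $\sigma^2=\lambda(\psi^2)=|\nabla f(x)|_2^2/12$.

The inequality $(\sinh y)/y\le e^{y^2/6}$ gives $\log\lambda(e^{s\psi})\le s^2\sigma^2/2$. By the variational formula for relative entropy, $s\mu(\psi)\le t_n+s^2\sigma^2/2$ for all $s>0$. Hence $\mu(\psi)\le\sigma\sqrt{2t_n}$.

Conversely, let $s=(1-\varepsilon)\sqrt{2t_n}/\sigma$. For large $n$, the function $1+s\psi$ is a density with relative entropy $(1-\varepsilon)^2t_n(1+o(1))\le t_n$. It gives $\mu(\psi)=(1-\varepsilon)\sigma\sqrt{2t_n}$. □

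**Proof of Corollary 3.** The preceding expansion gives $\|b_n\|_\infty\asymp h_n$ and $|\lambda(b_n)|\asymp h_n^2$. By Proposition 1,
$$r_n\asymp\sqrt{\frac{L_n}{nh_n^d}}+h_n\sqrt{\tau_n}+h_n^2 .$$
For every $h_n$, the first and third terms add up to at least $(L_n/n)^{2/(d+4)}$. The first and second add up to at least $(L_n/n)^{1/(d+2)}\tau_n^{d/(2d+4)}$. Hence $r_n\ge cR_n$.

The stated $h_n$ is the smaller of the two balancing widths. It tends to zero, satisfies (H1), and gives $r_n\le CR_n$. Both assertions now follow from Theorem 4(iii) in its form without (H2).

Finally, the second term of $R_n$ is $O((L_n/n)^{2/(d+4)})$ exactly when $\tau_n=O((L_n/n)^{2/(d+4)})$. If $M_n=o((n/L_n)^{2/(d+4)}\log n)$, its ratio to the first term tends to infinity. □
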